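# Facets Instead of Pure Nodes: Exact Minimax Estimation in Mixed-Membership Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mixed-Membership Stochastic Block Model (MMSB) of Airoldi et al. describes a network by a matrix $B$ of relations between communities and by Dirichlet$(\alpha)$ membership vectors. We determine how well $B$ can be estimated in this model, which has no pure nodes. Let $n$ be the number of nodes, let the average degree $d$ diverge at any speed, and put $\alpha_*=\max_k\alpha_k$. The minimax relative error is $n^{-1/2}d^{-(2-\alpha_*)/4}$ for $\alpha_*<2$, $(n\log d)^{-1/2}$ for $\alpha_*=2$, and $n^{-1/2}$ for $\alpha_*>2$. We prove local asymptotic normality, identify the exact constant, and approach it in polynomial time. The gain over $n^{-1/2}$ comes from nodes near the facets of the simplex. If $\alpha_*<2$ and the membership density contains an unknown Lipschitz factor, the rate acquires one extra term $1/d$, which is unavoidable up to logarithms.

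## 1. Introduction

Nodes of real networks often belong to several groups at once, and MMSB [1] is the standard model for this situation. Each of $n$ nodes receives an independent membership vector $\theta_i\sim\mu$ in the probability simplex of $\mathbb R^K$. In the original model $\mu=\mathrm{Dir}(\alpha)$. Given the memberships, the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means
$$P_{ij}=\theta_i^TB\theta_j,\qquad B=\rho\bar B .$$
There are no loops, and degrees have order $d=n\rho$. Both $\alpha$ and the symmetric matrix $B$ are unknown. The loss is $\mathcal L(\hat B,B)=\min_\Pi\|\hat B-\Pi B\Pi^T\|_F$, where $\Pi$ runs over permutation matrices.

**Related works.** Tensor methods [3] and vertex hunting [4, 5, 6] have guarantees of order $\sqrt{\rho/n}$, up to logarithms. This order is optimal for worst-case memberships [2, 7]. Noskov and Panov [2] asked how far the noise can be reduced beyond it. For $\rho>n^{-c}$, $c<1/3$, they obtain the error $\sqrt{\rho\log n/(nm)}$ by averaging $m$ pure nodes per community, provided few other nodes lie close to them. Their lower bound places all mixed nodes at one or two interior points. It leaves open what can be learned from mixed nodes that fill the simplex, as they do in [1] and in the experiments of [2].

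For the Dirichlet model, the minimum-volume enclosing simplex is consistent, and simulations suggest that small $\alpha$ helps [8]. Subgraph counts [9] and inference for parametric latent distributions [10] work at relative accuracy $n^{-1/2}$. An efficiency theory exists for the ordinary block model [11]. We know of none for MMSB. For independent observations, see [12, 13] on noisy simplices and [14] on admixtures. The critical exponent $2$ is classical for location families [15], and endpoints under small measurement error are studied in [16].

**Contributions.** We show that for fixed $K$ and any $d\to\infty$ the minimax rate is
$$\frac{\rho}{\sqrt n}\times\begin{cases}d^{-(2-\alpha_*)/4},&\alpha_*<2,\\ (\log d)^{-1/2},&\alpha_*=2,\\ 1,&\alpha_*>2.\end{cases}\tag{1}$$
The first line equals $\sqrt{\rho/(nm)}$ with $m=nd^{-\alpha_*/2}$, the number of nodes within noise distance of the least populated *facet*. For example, take a dense graph with $K=3$ and uniform memberships. Only $O(1)$ nodes are that close to a vertex, yet the optimal error is $n^{-3/4}$ rather than $n^{-1/2}$.

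Theorem 1 attains (1) by a weighted linear regression. Theorems 2 and 3 give asymptotic normality, local asymptotic normality of the graph likelihood, and the exact minimax constant. Theorem 4 removes the parametric assumption on $\mu$.

We borrow several ideas: likelihood weights for locating a node [17], unbiased correction for measurement error [18], estimating equations obtained by integration by parts [19], Le Cam's one-step method, and lower bounds by moment matching [20]. The main new tools are a nearly unbiased Laplace transform of $\mu$, valid up to the noise frequency at every sparsity, and a sharp bound on the Fisher information of the graph.

Section 2 describes the algorithm, Section 3 gives the guarantees, and Section 4 discusses them. The remaining proofs are in the Appendix.

## 2. Beyond vertex hunting: estimation from the facets

Put $\sigma=d^{-1/2}$, $\tau=(nd)^{-1/2}$ and $\alpha_0=\sum_k\alpha_k$. We write $\mu(f)=\int f\,d\mu$, $\|f\|_p$ for the norm in $L^p(\mu)$, and $\mu_n$ for the empirical law of the $\theta_i$. The vector $x_{-k}$ is $x$ without its $k$-th entry. Constants $c,C$ do not depend on $n$. For $h=(h_{kl})_{k\ne l}$ define
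$$H(h)=\sum_{k\ne l}h_{kl}(e_k-e_l)e_l^T,\qquad B_h=(I+H(h))^TB(I+H(h)).$$
Every matrix with zero column sums is some $H(h)$. Under the map $I+H(h)$, the row $h_k=(h_{kl})_{l\neq k}$ moves the facet $\{\theta_k=0\}$.

Write $\theta=\theta_ke_k+(1-\theta_k)\eta$ with $\eta$ on this facet. Under $\mathrm{Dir}(\alpha)$, the point $\eta$ is independent of $\theta_k$, which has density $c_kx^{\alpha_k-1}(1-x)^{\alpha_0-\alpha_k-1}$. Integration by parts in $\theta_k$ gives
$$\mu\big[\alpha_kf+\theta_k\{(e_k-\theta)^T\nabla f-\alpha_0f\}\big]=0.\tag{2}$$

### 2.1 Embedding the nodes

The algorithm has a large tuning integer $M$. Hold out three sets $S_1,S_2,S_3$ of $n_0$ nodes, each a fraction $1/M$ of the graph. In the description and analysis of the algorithm, $n$ denotes the number of remaining nodes. This changes all rates by a factor $1+O(1/M)$. We treat $\rho$ as known. Only the product $\rho\bar B$ is identified, so the edge density of a fourth held-out set could be used instead.

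1. In the graphs on $S_1$ and on $S_2$, delete the edges at nodes of degree above $d^{3/2}$. Take the $K$ eigenvectors with the largest absolute eigenvalues, multiply them by $\sqrt{n_0}$, and project each row on the unit ball. Call the rows $u_s$.
2. For $i\notin S_1\cup S_2$ put $y_i=(n_0\rho)^{-1}\sum_{s\in S_1}A_{is}u_s$. Define $z_i$ in the same way from $S_2$.
3. Stack these vectors for $i\in S_3$ into $Y,Z$, and put
$$\hat D=\rho^{-1}(Z^TY)^{-1}Z^TA_{S_3S_3}Z(Y^TZ)^{-1},\qquad \hat c=(Z^TY)^{-1}Z^T\mathbf 1 .$$
4. For the remaining nodes, let $\tilde X_i$ be the projection of $Y^TZ(Z^TZ)^{-1}z_i$ on the ball of radius $M$. Put $\hat P_{ij}=\rho\tilde X_i^T\hat D\tilde X_j$, and let $V_{ij}$ be $\hat P_{ij}(1-\hat P_{ij})/\rho$ clipped to $[1/M,M]$. Define
$$Q_i=\frac1n\sum_{j\ne i}\frac{\hat D\tilde X_jy_j^T\hat D}{V_{ij}},\qquad b_i=\frac{Q_i^{-1}\hat c}{\hat c^TQ_i^{-1}\hat c},\qquad b_{ij}=\frac{(I-b_i\hat c^T)Q_i^{-1}\hat D\tilde X_j}{d\,V_{ij}} .$$

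The vector $b_i+\sum_jb_{ij}A_{ij}$ estimates $X_i=G\theta_i$ for an unknown matrix $G$ with $G^T\hat DG\approx\bar B$. It remains to estimate $G$.

### 2.2 Denoising via the Laplace transform

A nonlinear function of a noisy position is biased, and near a facet the bias is as large as the signal. We therefore estimate $e^{-\xi^TX_i}$ directly, by
$$F_i(\xi)=e^{-\xi^Tb_i}\prod_{j\ne i}(1-A_{ij}\,\xi^Tb_{ij})\exp\{\tfrac12(\hat P_{ij}\,\xi^Tb_{ij})^2\}.$$
For $\phi=q(X)e^{-\xi^TX}$ with $q$ a polynomial, put $\hat\mu(\phi)=n^{-1}\sum_iq(-\nabla)F_i(\xi)$. Extend $\hat\mu$ linearly to finite sums of such functions.

Through $X=G\theta$ we regard $\phi$ as a function of $\theta$. It has *bandwidth* $t$ and *envelope* $\bar\phi$ if $\phi=\int e^{-\xi^T\theta}\nu(d\xi)$ for a complex measure $\nu$ on $\{\xi\in\mathbb C^K:|\xi|\le t\}$, with $\int|e^{-\xi^T\theta}|\,|\nu|(d\xi)\le\bar\phi(\theta)$ on the simplex.

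**Proposition 1.** *Assume Condition 1 below, and let $\mu$ be any law on the simplex with $\mu(\theta\theta^T)\succeq cI$. There is a random matrix $G$ such that:*

*(a) $\hat c^TG=\mathbf 1^T$, $G^T\hat DG=\bar B+O_P(\tau)$, and $\|G\|+\|G^{-1}\|\le C$ with probability tending to one.*

*Moreover, for each $\varepsilon>0$ and large $n$ there is an event $\mathcal E$ of probability at least $1-\varepsilon$ with the following properties.*

*(b) If $\phi$ has bandwidth $t\le C\sqrt d$, then $\mathbb E\,|(\hat\mu-\mu_n)\phi|1_{\mathcal E}\le Ct\sigma n^{-1/2}\|\bar\phi\|_2$.*

*(c) Let such functions $\phi_z$ have a common envelope, and let their coefficients and frequencies be holomorphic in $z$ on a unit polydisc of fixed dimension. Then*
$$\mathbb E\sup_{\|z\|_\infty\le1/2}\big\{|(\hat\mu-\mu)\phi_z|+|\nabla_z(\hat\mu-\mu)\phi_z|\big\}1_{\mathcal E}\le Cn^{-1/2}\|\bar\phi\|_2 .$$

All envelopes that we need come from one observation. Let $t\ge1$ and $x=\Phi\theta$, where $\Phi$ is a complex matrix with $|\Phi_{kl}|\le C/t$ for $l\ne k$ and all other entries within $1/2$ of those of $I$. For a polynomial $q$ of bounded degree and coefficients,
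$$q(\theta,t\theta_k)\,e^{-tx_k}\ \text{ has bandwidth }Ct\text{ and envelope }Ce^{-t\theta_k/4}.\tag{3}$$
This follows from Cauchy's formula in $\xi$, with radius $1$ for powers of $\theta$ and radius $t/4$ for powers of $t\theta_k$.

### 2.3 Facet regression

An estimate $\hat G$ with $\hat c^T\hat G=\mathbf 1^T$ defines coordinates $x=\hat G^{-1}X=(I+H(h))\theta$. We call $h$ its *error*. By Proposition 1(a), $\hat B=\rho\,\hat G^T\hat D\hat G$ satisfies
$$\hat B=(I+H(h))^{-T}B(I+H(h))^{-1}+O_P(\rho\tau).\tag{4}$$

**Proposition 2.** *Under Conditions 1 and 2 below, the $\hat\mu$-moments of degree at most four yield, in polynomial time, $\tilde\alpha=\alpha+O_P(n^{-1/2})$ and an estimate $\hat G$ with error $O_P(n^{-1/2})$, up to relabelling.*

We fix this labelling. Put
$$g(x)=\sum_{1\le t\le\sqrt d}e^{-tx},\qquad\omega(x)=(1+\tilde\alpha_0)g(x)-(1-x)g'(x),$$
where $t$ runs over integers. For each $k$, regress $x_k$ on $x_{-k}$ with weight $\omega$ and a correction for the boundary exponent:
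$$\hat h_k=\hat\mu\big[x_{-k}x_{-k}^T\,\omega(x_k)\big]^{-1}\,\hat\mu\big[x_{-k}\{x_k\omega(x_k)-\tilde\alpha_kg(x_k)\}\big].\tag{5}$$
Then replace $\hat G$ by $\hat G(I+H(\hat h))$. This step attains (1) without knowing the regime.

### 2.4 The resulting efficient algorithm

One more step gives the optimal constant. With $\theta'\sim\mu$ and $\bar p=\theta^T\bar B\theta'$, let
$$Q(\theta)=\mathbb E\frac{\bar B\theta'\theta'^T\bar B}{\bar p(1-\rho\bar p)},\qquad \Sigma=Q^{-1}-\frac{Q^{-1}\mathbf 1\mathbf 1^TQ^{-1}}{\mathbf 1^TQ^{-1}\mathbf 1}.$$
Thus $\Sigma(\theta)/d$ is the inverse information for locating one node. Let $\beta$ denote a change in $\alpha$. We split $(h,\beta)$ into blocks. Each block has a scale $\kappa$, a vector of test functions $\Psi$, and matrices $\Omega,\Lambda$.

- **Block $h_k$ with $a=\alpha_k<2$.** Here $\kappa_k=d^{1-a/2}$. The entries of $\Psi_k$ are $\sqrt d\,q(x_{-k})e^{-s\sqrt d\,x_k}$, where $q$ is a monomial of degree $M$ and $s\in\{1+1/m:m\le M\}$. The entries of $\Omega_k$ and $\Lambda_k$ are, respectively,
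$$c_k\Gamma(a)(s+s')^{-a}\,\mathbb E[qq'e^{ss'\Sigma_{kk}}](\eta),\qquad -c_k\Gamma(a)s^{1-a}\,\mathbb E[q(\eta)\eta_l].$$
- **Block $h_k$ with $\alpha_k=2$.** Here $\kappa_k=\frac12\log d$, $\Psi_k=x_{-k}g(x_k)$ and $\Omega_k=-\Lambda_k=c_k\mathbb E\,\eta_{-k}\eta_{-k}^T$.
- **Block $0$,** made of $\beta$ and all $h_k$ with $\alpha_k>2$. Here $\kappa_0=1$, and $\Psi_0$ lists the monomials in $x_{-K}$ of degrees $1,\dots,M$. Let $\ell$ list the scores $\log\theta_k-\mu(\log\theta_k)$ for $\beta_k$ and $\ell_{kl}=\alpha_l-(\alpha_k-1)\theta_l/\theta_k$ for $h_{kl}$. Then $\Omega_0=\mathrm{Cov}_\mu\Psi_0$ and $\Lambda_0=\mu(\Psi_0\ell^T)$.

The algorithm evaluates these objects at the current estimates, and declares $\alpha_k=2$ if $|\tilde\alpha_k-2|\le n^{-1/5}$. It computes each block of $(\hat h,\hat\beta)$ as
$$\kappa^{-1}(\Lambda^T\Omega^{-1}\Lambda)^{-1}\Lambda^T\Omega^{-1}R,\qquad R=\hat\mu[\Psi(x)]-\mathbb E_{\mathrm{Dir}(\tilde\alpha)}\Psi .\tag{6}$$
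It updates $\hat G$ as before and returns $\hat B$ and $\hat\alpha=\tilde\alpha+\hat\beta$. Dirichlet expectations can be replaced by averages of $n^3$ simulated draws, so the running time is polynomial.

## 3. Provable guarantees

### 3.1 Sketch of the proof

**Step 1. Removing the graph.** By Proposition 1, up to frequency $\sqrt d$ the graph is about as good as an independent sample from $\mu$.

**Step 2. The boundary layer.** The score for moving facet $k$ is of order $1/\theta_k$, and noise truncates it at $\theta_k\approx\sigma$. This gives (1).

**Step 3. Duality.** Upper bounds on the Fisher information come from integration by parts in the hidden memberships. Lower bounds come from estimating equations. In the limit these are dual problems in one Hilbert space, so they meet.

### 3.2 Main result

We let the parameters move with $n$, which makes the statements locally uniform.

**Condition 1.** $K\ge2$ is fixed and known, $d\to\infty$, $\rho\to\rho^\circ\ge0$ and $\bar B\to\bar B^\circ$. The matrix $\bar B^\circ$ is invertible with positive entries, and $\rho^\circ\max_{k,l}\bar B^\circ_{kl}<1$.

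No eigenvalue gap is required, and $d$ may grow arbitrarily slowly. We always take $M$ large enough, depending on the limiting parameters.

**Condition 2.** $\mu=\mathrm{Dir}(\alpha)$ and $\alpha\to\alpha^\circ\in(0,\infty)^K$.

**Condition 3.** $\alpha-\alpha^\circ=O(n^{-1/4})$.

Define
$$w_k=\frac1{\theta_k+\sigma},\qquad J_k=\mu(w_k^2),\qquad r_k=(nJ_k)^{-1/2}.$$
Under Condition 3, $J_k$ has order $d^{1-\alpha_k^\circ/2}$, $\log d$ or $1$ in the three regimes. Hence $\rho\max_kr_k$ has order (1).

**Theorem 1.** *Under Conditions 1 and 2, the estimate produced by (5) has error $h_k=O_P(r_k)$ for every $k$. Consequently $\mathcal L(\hat B,B)=O_P(\rho\max_kr_k)$.*

From now on, the blocks and their matrices are evaluated at the limiting parameters. Let $\varphi$ be the standard normal density, and put
$$\gamma_a(y)=\int_0^\infty x^{a-1}\varphi(y-x)\,dx,\qquad j(a)=\int_{\mathbb R}\frac{\gamma_a'(y)^2}{\gamma_a(y)}\,dy .$$
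Let $\mathcal I_n$ be block diagonal with blocks $n\kappa_k\mathsf I_k$, where $\mathsf I_0=\mu(\ell\ell^T)$ and
$$\mathsf I_k=\begin{cases}c_k\,j(\alpha_k)\,\mathbb E\big[\Sigma_{kk}(\eta)^{\alpha_k/2-1}\eta_{-k}\eta_{-k}^T\big],&\alpha_k<2,\\ c_k\,\mathbb E\big[\eta_{-k}\eta_{-k}^T\big],&\alpha_k=2.\end{cases}$$
All blocks are positive definite. For $\mathsf I_0$, this follows by comparing the poles and logarithms of $\ell$ at the facets.

**Theorem 2.** *Under Conditions 1–3, the output of (6) satisfies, up to relabelling,*
$$\hat B=B_h+O_P(\rho\tau),\qquad\hat\alpha=\alpha+\beta,\qquad\mathcal I_n^{1/2}(h,\beta)\Rightarrow N(0,\Xi_M),$$
*for some random $(h,\beta)$, where $\Xi_M\to I$ as $M\to\infty$.*

### 3.3 Proof of Theorem 1

Call facet $k$ *sharp* if $\alpha_k^\circ\le2$. We will repeatedly use
$$\begin{gathered}J_k=o(d),\qquad\mu(w_k^4)=o(dJ_k^2),\qquad\mu(w_kw_l)\le\mu(w_k)\mu(w_l)\quad(k\neq l),\\ J_k\to\infty\ \text{ and }\ \|w_k\|_{3/2}=o(\sqrt{J_k})\quad\text{for sharp }k.\end{gathered}\tag{7}$$
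The first relation is bounded convergence. The second follows from $w_k^2\le d$ for sharp facets, and from uniform integrability of $\theta_k^{-2}$ otherwise. The third holds because $\mathbb E[w_l\mid\theta_k]$ increases in $\theta_k$. The last two follow from Fatou's lemma and from Hölder's inequality on $\{\theta_k\le\varepsilon\}$.

Let $h$ be the error of the pilot. We may restrict to the event $|h|+|\tilde\alpha-\alpha|\le Cn^{-1/2}$, on which $|h|\le C\sigma$. We have
$$\hat h_k-h_k=\hat\mu[x_{-k}x_{-k}^T\omega]^{-1}\hat\mu(\psi),\qquad\psi=x_{-k}\{(x_k-h_k^Tx_{-k})\,\omega(x_k)-\tilde\alpha_kg(x_k)\},$$
and
$$x_k-h_k^Tx_{-k}=\theta_k(1+O(|h|))+O(|h|^2),\tag{8}$$
where the last term is linear in $\theta$. Note that $\sum_{t\le\sqrt d}t^me^{-t\theta_k/4}\le Cw_k^{m+1}$. By (3), $\psi$ is therefore a bounded linear combination of holomorphic families with envelope $Cw_k$. Proposition 1(c) gives $(\hat\mu-\mu)\psi=O_P(\sqrt{J_k/n})$.

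Apply (2) to $f=x_lg(x_k)$, $l\ne k$. In the coordinates $x$, the derivative $(e_k-\theta)^T\nabla_\theta$ equals $(e_k-x+O(|h|))^T\nabla_x$. Also,
$$(e_k-x)^T\nabla_xf-\tilde\alpha_0f=-x_l\,\omega(x_k).$$
We have $|f|\le Cw_k$, $|\nabla f|\le Cw_k^2$, $\theta_kw_k\le1$ and $w_k\le C\sqrt n$. By (8), $-\psi_l$ thus differs from the integrand in (2) by $O(n^{-1/2}w_k)$. Hence $\hat\mu(\psi)=O_P(\sqrt{J_k/n})$.

For large $n$, $\omega(x_k)\ge0$ on the simplex and $\omega(x_k)\ge cw_k^2$ on $\{\theta_k\le1/2\}$. Independence of $\eta$ and $\theta_k$ gives $\mu[x_{-k}x_{-k}^T\omega]\succeq cJ_kI$. Replacing $\mu$ by $\hat\mu$ costs $O_P(n^{-1/2}\|w_k^2\|_2)=o_P(J_k)$. So $\hat h_k-h_k=O_P(r_k)$.

The updated error is $h-\hat h+O_P(1/n)$. Since $1/n\le C\tau=o(r_k)$, formula (4) finishes the proof. ∎

### 3.4 Lower bound

Let $\mathcal D(h,\beta)=(H(h)^T\bar B+\bar BH(h),\beta)$, and let $E_n$ be the orthogonal complement of the kernel of $\mathcal D\mathcal I_n^{-1/2}$. For $u\in E_n$, let $\mathbb P_u$ be the law of the graph with parameters $(B_h,\alpha+\beta)$, where $(h,\beta)=\mathcal I_n^{-1/2}u$.

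The range of $\mathcal D$ has codimension one. It consists of all directions that preserve $\mathbf 1^T\bar B^{-1}\mathbf 1$, a scalar which Theorem 2 estimates at the faster rate $\tau$. We identify $E_n$ isometrically with a fixed Euclidean space. Finally, put
$$\mathcal R_n=\rho^2\,\mathbb E\,\|H(h)^T\bar B^\circ+\bar B^\circ H(h)\|_F^2,\qquad(h,\beta)\sim N(0,\mathcal I_n^{-1}).$$
No coordinate direction lies in the kernel of $\mathcal D$, so $\sqrt{\mathcal R_n}$ has order (1).

**Theorem 3.** *Assume Conditions 1–3.*

*(a) Suppose $\|\Pi\bar B\Pi^T-\bar B\|_F\ge n^{-1/3}$ for all $\Pi\ne I$. There are statistics $\Delta_n\Rightarrow N(0,I)$ such that, under $\mathbb P_0$ and for each $u$,*
$$\log\frac{d\mathbb P_u}{d\mathbb P_0}=u^T\Delta_n-\frac{|u|^2}2+o_P(1).$$

*(b) Let $\mathcal N_n$ be the ball of radius $n^{-1/4}$ around $(\bar B^\circ,\alpha^\circ)$. Then*
$$\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \inf_{\hat B}\ \sup_{\mathcal N_n}\ \mathbb E\min\Big\{L,\frac{\mathcal L(\hat B,B)^2}{\mathcal R_n}\Big\}=1,$$
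*and the same holds with $\limsup$.*

### 3.5 Unknown membership density

Fix $\alpha_*<2$ and $C_0>\max(1,1/\alpha_*)$. Let $\mathcal M$ consist of the probability laws $v\cdot\mathrm{Dir}(\alpha)$ such that $C_0^{-1}\le\alpha_k\le\alpha_*$, $C_0^{-1}\le v\le C_0$, and $v$ is $C_0$-Lipschitz. Both $v$ and $\alpha$ are unknown. In this subsection $\rho$ and $\bar B^\circ$ are as in Condition 1, and $\bar B$ ranges over a small fixed ball around $\bar B^\circ$.

**Theorem 4.** *There is a polynomial-time estimator such that, uniformly over this class,*
$$\mathcal L(\hat B,B)=O_P\big(\rho\,\{n^{-1/2}d^{-(2-\alpha_*)/4}+d^{-1}\}\big).$$
*Conversely, for large $n$ and every estimator there is a model in the class under which, with probability at least $1/4$,*
$$\mathcal L(\hat B,B)\ge c\rho\,\{n^{-1/2}d^{-(2-\alpha_*)/4}+d^{-1}\log^{-8}n\}.$$

Thus knowledge of the Dirichlet shape does not improve the rate once $d\ge n^{2/(2+\alpha_*)}$, and this threshold is exact up to logarithms. Some restriction on $\mu$ near the boundary is necessary, however, and pure nodes are no substitute for it.

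**Proposition 3.** *Suppose it is only known that $\mu(\{e_k\})\ge1/(K+1)$ for all $k$. For large $n$, every estimator has loss at least $c\sqrt{\rho/n}\,/\log^2n$ with probability at least $1/4$ under some such model.*

In particular, the condition of [2] on nearly pure nodes cannot be dropped.

## 4. Discussion

In MMSB with Dirichlet memberships, the accuracy for $B$ is set by the least populated facet. Nodes that nearly miss one community take over the role that pure nodes play in [2]. The results are asymptotic in $n$ with $K$ fixed, and we have not tested the algorithm numerically. Growing $K$, zero entries in $B$, degree correction and the logarithmic gap in Theorem 4 are not covered.

## References

1. E. Airoldi, D. Blei, S. Fienberg, E. Xing. Mixed membership stochastic blockmodels. *JMLR* 9, 2008.
2. F. Noskov, M. Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
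3. A. Anandkumar, R. Ge, D. Hsu, S. Kakade. A tensor approach to learning mixed membership community models. *JMLR* 15, 2014.
4. M. Panov, K. Slavnov, R. Ushakov. Consistent estimation of mixed memberships with successive projections. *Complex Networks & Their Applications VI*, 2018.
5. X. Mao, P. Sarkar, D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. *JASA* 116, 2021.
6. J. Jin, Z. T. Ke, S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
7. S. Jiang, J. Fan. Optimal estimation of parameters in degree corrected mixed membership models. arXiv:2410.07621.
8. P. Rubin-Delanchy, C. Priebe, M. Tang. Consistency of adjacency spectral embedding for the mixed membership stochastic blockmodel. arXiv:1705.04518.
9. P. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39, 2011.
10. A. Athreya, M. Tang, Y. Park, C. Priebe. On estimation and inference in latent structure random graphs. arXiv:1806.01401.
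11. P. Bickel, D. Choi, X. Chang, H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41, 2013.
12. S. A. H. Saberi, A. Najafi, A. Motahari, B. Khalaj. Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.
13. J. Li, Y. Guo, Z. Zeng. Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576.
14. V. Nguyen, N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.
15. I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
16. P. Hall, L. Simar. Estimating a changepoint, boundary, or frontier in the presence of observation error. *JASA* 97, 2002.
17. F. Xie, Y. Xu. Efficient estimation for random dot product graphs via a one-step procedure. arXiv:1910.04333.
18. L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.
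19. A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
20. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
21. C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms* 51, 2017.
22. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A. Proofs of Propositions 1 and 2

### A.1 The matrix $G$

Let $S$ be $S_1$ or $S_2$, and let $\Theta_S$ have rows $\theta_s^T$, $s\in S$. By Chebyshev's inequality, the expected number of trimmed nodes is $O(n/d^2)$. By Tool 1 of Appendix E, the trimmed matrix is within $O_P(d^{3/4})$ of $\Theta_SB\Theta_S^T$, whose nonzero eigenvalues have order $d$. The Davis–Kahan theorem gives
$$n_0^{-1}\sum_s\big|u_s-v_s/\max(1,|v_s|)\big|^2=o_P(1),\qquad v_s=O(\Theta_S^T\Theta_S/n_0)^{-1/2}\theta_s,$$
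with $O$ orthogonal. The $v_s$ are bounded and $n_0^{-1}\sum v_sv_s^T=I$. Hence $n_0^{-1}\sum_su_s\theta_s^T\bar B$ and its inverse are bounded with probability tending to one. Call these two matrices $G_1,G_2$.

Condition on all memberships and on the edges inside $S_1\cup S_2$. The vectors $y_i,z_i$ are then independent. Their means are $G_1\theta_i$ and $G_2\theta_i$, and their central moments of orders two and four are $O(\sigma^2)$ and $O(\sigma^4)$. The matrix $N=Z^T\Theta_{S_3}/n_0$ has a bounded inverse with probability tending to one. Computing variances,
$$\frac{Z^TY}{n_0}=NG_1^T+O_P(\tau),\qquad\frac{Z^TA_{S_3S_3}Z}{n_0^2\rho}=N\bar BN^T+O_P(\tau),\qquad \frac{Z^T\mathbf 1}{n_0}=N\mathbf 1 .$$
Therefore $G_1^T\hat DG_1=\bar B+O_P(\tau)$ and $G_1^T\hat c=\mathbf 1+O_P(\tau)$. Part (a) holds with $G=G_1\,\mathrm{diag}(G_1^T\hat c)^{-1}$. Similarly, $Y^TZ(Z^TZ)^{-1}=G_1G_2^{-1}+O_P(\sigma)$.

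From now on we condition on the memberships and mutual edges of the held-out nodes. We do so on an event of probability $1-\varepsilon/2$ where these bounds hold with fixed constants.

### A.2 The weights

Let $\Theta$ collect the remaining memberships, and let $\mathcal G$ be generated by $\Theta$ and all $y_i,z_i$. Given $\mathcal G$, the weights are fixed and the remaining edges are independent. We have $\mathbb E[|\tilde X_i-X_i|^2\mid\Theta]\le C\sigma^2$.

Let $Q_i^0$ be $Q_i$ with $y_j$ replaced by $G_1\theta_j$. The coefficients of the $y_j$ in $Q_i$ depend only on the $z$'s. Rosenthal's inequality gives $\mathbb E[\|Q_i-Q_i^0\|^4\mid\Theta]\le C\tau^4$. So $\max_i\|Q_i-Q_i^0\|\le\sigma$ with probability $1-O(1/n)$.

Uniformly in $i$, the matrix $Q_i^0$ is within $o_P(1)$ of $n^{-1}\sum_j\hat DX_jX_j^T\hat D/V_{ij}$, and $1/M\le V_{ij}\le M$. Hence, with probability tending to one, all $Q_i$ are bounded and have symmetric part $\succeq cI$. Together these events form $\mathcal E$. Outside $\mathcal E$ we redefine $F_i(\xi)=e^{-\xi^TX_i}$, which does not affect the claims.

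On $\mathcal E$ we have $|b_{ij}|\le C/d$. Using $P_{ij}/\rho=(G_1\theta_j)^T\hat DX_i+O(\tau)$ and $\hat c^TX_i=1$, we get
$$b_i+\sum_jb_{ij}P_{ij}=b_i+(I-b_i\hat c^T)Q_i^{-1}Q_i^0X_i+O(\tau)=X_i+O(\tau+\|Q_i-Q_i^0\|).\tag{9}$$
For large $M$, clipping does not affect the true variances. The law of large numbers then gives $Q_i=G^{-T}Q(\theta_i)G^{-1}+o_P(1)$, and likewise
$$d\sum_jb_{ij}b_{ij}^TP_{ij}(1-P_{ij})=G\,\Sigma(\theta_i)\,G^T+o_P(1).\tag{10}$$
On $\mathcal E$ the remainder is bounded. It tends to zero in probability given $\theta_i$, uniformly in $\theta_i$.

### A.3 The transform

A linear change of coordinates lets us take $G=I$. Since $F_i$ is entire and $\phi$ determines the moments of $\nu$, we have $\hat\mu(\phi)=n^{-1}\sum_i\int F_i\,d\nu$.

Let $|\xi|\le t\le C\sqrt d$ and $W=A-P$. Factor $F_i=m_iN_i$, where $m_i=\mathbb E[F_i\mid\mathcal G]$ and
$$N_i(\xi)=\prod_{j\ne i}(1-\zeta_{ij}W_{ij}),\qquad\zeta_{ij}=\frac{\xi^Tb_{ij}}{1-P_{ij}\xi^Tb_{ij}}=O(t/d).$$
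Expand $\sum_j\log(1-P_{ij}\xi^Tb_{ij})$. The linear term is controlled by (9). The quadratic term is cancelled up to $Ct^2d^{-2}\sum_j|\hat P_{ij}^2-P_{ij}^2|$. The remainder is $O(t^3/n^2)$. Thus
$$|m_i(\xi)e^{\xi^T\theta_i}-1|\le Ct\sigma\,\delta_i,\qquad\mathbb E[\delta_i\mid\Theta]\le Cn^{-1/2},\tag{11}$$
where the quantity
$$\delta_i=\sqrt d\,\|Q_i-Q_i^0\|+\rho|\tilde X_i-X_i|+\frac\rho n\sum_j|\tilde X_j-X_j|+n^{-1/2}$$
is bounded on $\mathcal E$. The factors of $N_i$ are conditionally independent with mean one, and two nodes share one edge. Hence, for $i\ne j$ and all frequencies of modulus at most $t$,
$$\mathbb E[|N_i|^4\mid\mathcal G]\le C,\qquad\mathrm{Var}(N_i\mid\mathcal G)\le Ct^2\sigma^2,\qquad|\mathrm{Cov}(N_i,N_j\mid\mathcal G)|\le Ct^2\sigma^2/n.\tag{12}$$

By (11), replacing $m_i$ with $e^{-\xi^T\theta_i}$ changes $\hat\mu(\phi)$ by at most $Ct\sigma n^{-1/2}\mu(\bar\phi)$ in $L^1$. After this replacement, the conditional mean is $\mu_n(\phi)$. By (12), the conditional variance is at most $Ct^2\sigma^2\mu_n(\bar\phi^2)/n$. This proves (b).

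Adding the sampling error gives $\mathbb E|(\hat\mu-\mu)\phi_z|\le Cn^{-1/2}\|\bar\phi\|_2$ for each $z$. Cauchy's formula on the torus of radius $3/4$ gives (c). ∎

### A.4 Proof of Proposition 2

The moments of $X$ up to degree four are estimated within $O_P(n^{-1/2})$. It suffices to express the parameters smoothly through them.

We first extend Pearson's formula for the Beta law. Let $z\in\mathbb R^{K-1}$ be $X$ centred and whitened in its hyperplane. Then $z=\sum_k\theta_kv_k$, where $v_k$ are the images of the vertices. Put $\lambda=1/\alpha_0$. Identity (2) reads
$$\mathbb E\,zf=\mathbb E\,\mathcal T\nabla f,\qquad \mathcal T=\lambda\Big(\sum_k\theta_kv_kv_k^T-zz^T\Big).$$
Linear $f$ give $\mathbb E\mathcal T=I$, whence $\theta_k=\lambda\alpha_k\{1+v_k^Tz/(1+\alpha_0)\}$. So $\mathcal T=(1+\lambda)I+\mathcal S[z]-\lambda zz^T$ for a symmetric 3-tensor $\mathcal S$. Quadratic $f$ give $\mathcal S=(\frac12+\lambda)\mathbb Ez^{\otimes3}$.

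Put $m_4=\mathbb E|z|^4$ and $m_3=|\mathbb Ez|z|^2|^2+2\|\mathbb Ez^{\otimes3}\|^2$. Taking $f=z_a|z|^2$ in coordinate $a$ and summing over $a$,
$$\lambda\,\{3m_4-m_3-(K^2-1)\}=K^2-1+m_3/2-m_4 .$$
The braces equal the residual variance of $|z|^2$ plus twice that of $zz^T$, after regression on $(1,z)$. They are positive, so $\alpha_0$ is a smooth function of the moments.

The rest is the usual tensor argument [3]. If $R\sim\mathrm{Gamma}(\alpha_0)$ is independent of $\theta$, then $R\theta$ has independent $\mathrm{Gamma}(\alpha_k)$ coordinates. Contract the third cumulant of $RX$ with a standard Gaussian vector $\zeta$, and multiply by the inverse covariance of $RX$. The result is $2G\,\mathrm{diag}(G^T\zeta)G^{-1}$. Its eigenvalue gaps are bounded below in probability. Its eigenvectors, normalized by $\hat c^TG=\mathbf 1^T$, give $G$. Finally, $\alpha=\alpha_0G^{-1}\mathbb EX$. ∎

## Appendix B. Proofs for Theorem 2

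### B.1 The boundary layer

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $0<a<2$ and $\varsigma>0$, and write $\partial^*f=f'+(a-1)f/x$. Let $\mathcal W$ be the Hilbert space of smooth functions on $(0,\infty)$ with
$$\|f\|_\varsigma^2=\sum_{m\ge0}\frac{\varsigma^{2m}}{m!}\int_0^\infty f^{(m)}(x)^2x^{a-1}dx<\infty .$$
Because $a<2$, the following functional is bounded on $\mathcal W$:
$$\lambda(f)=\int_0^\infty\{f\,\partial^*(\chi-1)+\chi f'\}\,x^{a-1}dx .$$
For decaying exponentials, integration by parts gives $\lambda(f)=\int f'x^{a-1}dx$.

**Lemma 1.** *The functions $e^{-(1+1/m)x}$, $m\ge1$, span a dense subspace of $\mathcal W$, and $\|\lambda\|^2=\varsigma^{a-2}j(a)$.*

*Proof.* Let $\mathrm{He}_m$ be the Hermite polynomials. The function $F(x,z)=\sum_m\varsigma^mf^{(m)}(x)\mathrm{He}_m(z)/m!$ has norm $\|f\|_\varsigma$ in $L^2(x^{a-1}dx\,\varphi(z)dz)$. It satisfies $\partial_zF=\varsigma\,\partial_xF$ in distributions, so $F=\psi(x+\varsigma z)$ for some $\psi$. Thus $f\mapsto\psi$ is an isometry into $L^2(\gamma)$, where $\gamma(y)=\varsigma^{a-1}\gamma_a(y/\varsigma)$. It sends $e^{-sx}$ to $e^{-sy-s^2\varsigma^2/2}$.

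Suppose $\psi\in L^2(\gamma)$ is orthogonal to the listed exponentials. The Laplace transform of $\psi\gamma$ is holomorphic on $\Re s>0$, and its zeros accumulate at $1$. Hence $\psi=0$, which proves density.

On exponentials, $\lambda(f)=\int\psi'\gamma=-\int\psi\gamma'$. By uniqueness of Laplace transforms, $\lambda$ is represented by $-\gamma'/\gamma$. Its squared norm is $\varsigma^{a-2}j(a)$. ∎

For $a=\alpha_k^\circ<2$, let $\mathcal W_k$ consist of the functions $f(\eta,x)$ with finite squared norm $c_k\mathbb E\|f(\eta,\cdot)\|^2_{\varsigma(\eta)}$, where $\varsigma^2=\Sigma_{kk}$. Put $\lambda_l(f)=c_k\mathbb E[\eta_l\lambda(f(\eta,\cdot))]$ for $l\ne k$. By Lemma 1,
$$\text{the Gram matrix of the functionals }\lambda_l\text{ on }\mathcal W_k\text{ is }\mathsf I_k.\tag{13}$$

The functions $q(\eta)e^{-sx}$ from Section 2.4 have Gram matrix $\Omega_k$, and $\Lambda_k$ lists the values of the $\lambda_l$ on them. By Lemma 1, their spans increase to a dense subspace as $M\to\infty$. Consequently
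$$\Lambda_k^T\Omega_k^{-1}\Lambda_k\to\mathsf I_k\qquad(M\to\infty).\tag{14}$$
For $\alpha_k^\circ=2$ this is an equality. For block $0$ it follows from density of polynomials in $L^2(\mu)$.

### B.2 A central limit theorem

**Lemma 2.** *The vectors $\sqrt{n/\kappa_k}\,(\hat\mu-\mu)\Psi_k(\theta)$, for $k=0$ and for sharp $k$, converge jointly to independent $N(0,\Omega_k)$ vectors.*

*Proof.* In block $0$ the bandwidth is bounded, so Proposition 1(b) lets us replace $\hat\mu$ by $\mu_n$. Let $\phi$ be a real linear combination of the entries of $\Psi_k/\sqrt{\kappa_k}$ over sharp $k$. It has envelope $\bar\phi=C\sum_kw_k/\sqrt{J_k}$, summed over the same $k$. By (7), $\mu(\bar\phi)\to0$, $\mu(\bar\phi^2)=O(1)$ and $\mu(\bar\phi^4)=o(n)$. By (11),
$$\sqrt n(\hat\mu-\mu_n)\phi=\frac1{\sqrt n}\sum_i\epsilon_i+o_P(1),\qquad\epsilon_i=\int e^{-\xi^T\theta_i}(N_i(\xi)-1)\,\nu(d\xi).$$

Choose $\varepsilon_n\to0$ with $\varepsilon_n^2J_k\to\infty$ for all sharp $k$. Let $\mathcal B$ be the set of nodes with $\theta_{ik}\le\varepsilon_n$ for some sharp $k$. Then $|\mathcal B|=o_P(n)$. Outside $\mathcal B$ the envelope tends to zero uniformly, so by (12) those nodes contribute $o_P(1)$.

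For $i\in\mathcal B$, delete from $N_i$ the factors with $j\in\mathcal B$. As in (12), the resulting change in $n^{-1/2}\sum\epsilon_i$ has conditional variance at most
$$C\mu_n(\bar\phi^2)|\mathcal B|/n+C\mu_n(\bar\phi)^2=o_P(1).$$
The modified terms are independent given $\mathcal G$, with fourth moments at most $C\bar\phi(\theta_i)^4$. Lyapunov's theorem applies conditionally. By (10), the conditional variance is $\mu(\mathcal V-\phi^2)+o_P(1)$, where
$$\mathcal V(\theta)=\iint\exp\{-(\xi+\xi')^T\theta+\xi^T\Sigma(\theta)\xi'/d\}\,\nu(d\xi)\,\nu(d\xi').$$
Lyapunov's theorem also applies to $\sqrt n(\mu_n-\mu)(\phi,\Psi_0)$, which is $\mathcal G$-measurable. So the joint limit is Gaussian, and the variance for $\phi$ is $\lim\mu(\mathcal V)$.

Terms involving two different blocks vanish by (7). If $\alpha_k^\circ<2$, the frequencies are $s\sqrt d\,e_k+O(1)$, so $\xi^T\Sigma\xi'/d\to ss'\Sigma_{kk}$. The substitution $\theta_k=\sigma x$ then gives $\Omega_k$. If $\alpha_k^\circ=2$, dropping $\xi^T\Sigma\xi'/d$ costs at most $C\mu(w_k^4)/(d\kappa_k)\to0$. Since $g(x)\sim1/x$ for $\sigma\ll x\ll1$, we again obtain $\Omega_k$. ∎

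### B.3 Proof of Theorem 2

The blocks are identified correctly with probability tending to one. The plug-in matrices are consistent, and the ratio of the estimated to the true $\kappa_k$ tends to one. Let $h$ be the error after (5), so that $h_k=O_P(r_k)$. Decompose
$$R_k=(\hat\mu-\mu)\Psi_k(x)+\mu[\Psi_k(x)-\Psi_k(\theta)]+(\mathbb E_{\mathrm{Dir}(\alpha)}-\mathbb E_{\mathrm{Dir}(\tilde\alpha)})\Psi_k .$$

Let $k$ be sharp. Then $r_k=o(\sigma)$. By (3) and the gradient bound in Proposition 1(c), we may replace $x$ by $\theta$ in the first term at cost $o_P(\sqrt{J_k/n})$. By Hölder's inequality and (7), the third term is $O_P(n^{-1/2}\|w_k\|_{3/2})=o_P(\sqrt{J_k/n})$.

For the second term, use $x_k-\theta_k=h_k^T\theta_{-k}+O_P(n^{-1/2})\theta_k$. Taylor's formula gives
$$\mu[\partial_k\Psi_k\,\theta_{-k}^T]\,h_k+O_P\big(n^{-1/2}\mu(w_k)+r_k^2\,\mu(w_k^3)\big).$$
The remainder is $o_P(\sqrt{J_k/n})$, because $\mu(w_k^3)\le J_k/\sigma$. The matrix equals $\kappa_k(\Lambda_k+o(1))$. This follows from the substitution $\theta_k=\sigma x$, or from $g'(x)\sim-x^{-2}$ when $\alpha_k^\circ=2$. Hence
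$$R_k=\kappa_k\Lambda_kh_k+(\hat\mu-\mu)\Psi_k(\theta)+o_P(\sqrt{\kappa_k/n}).$$

Sharp facets have error $o_P(n^{-1/2})$. Therefore the same expansion holds in block $0$, with $h_k$ replaced by the vector made of $\alpha-\tilde\alpha$ and the other rows of $h$. Here we use the identity $\mu[\theta_l(\partial_k-\partial_l)\Psi_0]=\mu(\Psi_0\ell_{kl})$.

By Lemma 2, the blocks of $(\hat h-h,\hat\alpha-\alpha)$, multiplied by $\sqrt{n\kappa_k}$, converge to independent centred Gaussians with covariances $(\Lambda_k^T\Omega_k^{-1}\Lambda_k)^{-1}$. By (4), $\hat B=B_{\hat h-h}+O_P(\rho\tau)$. Now apply (14). ∎

## Appendix C. Proof of Theorem 3

### C.1 Bounding the Fisher information

**Lemma 3.** *Assume Conditions 1–3, and let $(h,\beta)=\mathcal I_n^{-1/2}u$ with $u\in\mathbb R^{K^2}$ bounded. The Fisher information of $A$ along the path $s\mapsto(B_{sh},\alpha+s\beta)$ at $s=0$ is at most $|u|^2+o(1)$.*

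*Proof.* We may assume that $u$ converges. Note that $h_k=O(r_k)$.

**Step 1. Representations of the score.** Let
$$L_i(\theta)=\prod_{j\ne i}(\theta^TB\theta_j)^{A_{ij}}(1-\theta^TB\theta_j)^{1-A_{ij}}.$$
A *field* is a finite sequence $T=(T_m(\theta))_{m\ge0}$ of symmetric $m$-tensors over $\mathbf 1^\perp$ with $\mu(T_0)=0$. Put
$$S[T]=\sum_i\sum_m\frac{\nabla^mL_i(\theta_i)[T_m(\theta_i)]}{L_i(\theta_i)},\qquad|T|^2=\sum_mm!\,d^m\langle T_m,Q^{\otimes m}T_m\rangle .$$
Each factor of $L_i$ is affine. So the $m$-th term of node $i$ is
$$\sum_{j_1,\dots,j_m\text{ distinct}}\langle T_m,B\theta_{j_1}\otimes\dots\otimes B\theta_{j_m}\rangle\prod_{r=1}^m\frac{W_{ij_r}}{P_{ij_r}(1-P_{ij_r})}.\tag{15}$$
Given the memberships, distinct monomials in $W$ are orthogonal. The only nonconstant monomial shared by nodes $i$ and $j$ is $W_{ij}$. Averaging over the memberships,
$$\mathbb E\,S[T]^2\le n\,\mu(|T|^2)+Cnd\,\mu(\|T_1\|)^2 .\tag{16}$$

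The score of the graph is $\mathbb E[S[T]\mid A]$ for
$$T_0=\sum_k\beta_k\{\log\theta_k-\mu(\log\theta_k)\},\qquad T_1=\sum_kv_k,\qquad v_k=\sum_{l\ne k}h_{kl}\theta_l(e_k-e_l).$$
Call a field *null* if $\mathbb E[S[T]\mid A]=0$. Adding a null field does not change the score. By Jensen's inequality, it suffices to make (16) small by such additions.

Write $\mu$ also for the Dirichlet density. Given $A$ and the other memberships, $\theta_i$ has density proportional to $\mu L_i$. Let $b$ be smooth with compact support in the open simplex, let $e\perp\mathbf 1$, and let $U$ be a symmetric $m$-tensor. The function $\partial_e(\mu b\,\nabla^mL_i[U])$ integrates to zero. Therefore the field
$$T_m=\mu^{-1}\partial_e(\mu b)\,U,\qquad T_{m+1}=b\;e\odot U\tag{17}$$
is null, where $\odot$ is the symmetrized product.

**Step 2. Localization.** Write $\chi=\chi(\theta_k/\sigma)$. Integrate $(1-\chi)v_k$ by parts along the directions $e_k-e_l$. The boundary terms vanish, at $\theta_k=0$ by the cutoff and at $\theta_l=0$ by the factor $\theta_l^{\alpha_l}$. This replaces $v_k$ by the field
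$$T^k_0=(1-\chi)\sum_lh_{kl}\ell_{kl}+\sigma^{-1}\chi'\,h_k^T\theta_{-k},\qquad T^k_1=\chi v_k,$$
for which $|T^k|\le C|h_k|w_k$.

If $\alpha_k^\circ\ge2$, the region $\theta_k\le2\sigma$ contributes $o(J_k)$ to $\mu(w_k^2)$, so only the term with $\ell_{kl}$ matters. Hence block $0$ contributes its part of $|u|^2$ to $n\mu(|T|^2)$, up to $o(1)$. So does a facet with $\alpha_k^\circ=2$, because $\int_\sigma^1dx/x=\kappa_k$.

**Step 3. A facet with $a=\alpha_k^\circ<2$.** Let $h^\circ=\lim\sqrt{n\kappa_k}\,h_k$. Substitute $\theta_k=\sigma x$, and multiply the $m$-th component of a field by $\sqrt{n\kappa_k}\,\sigma^{1-m}$. Then $T^k$ converges to
$$T^\infty=\big((h^{\circ T}\eta_{-k})\,\partial^*(\chi-1),\ \chi\,v_k^\circ(\eta),\ 0,\dots\big),$$
where $v_k^\circ$ is $v_k$ with $h^\circ$ in place of $h_k$. By dominated convergence, $n\mu(|T^k|^2)\to\|T^\infty\|^2$ for the Hilbert norm
$$\|T\|^2=c_k\,\mathbb E\int_0^\infty\sum_mm!\,\langle T_m,Q(\eta)^{\otimes m}T_m\rangle\,x^{a-1}dx .$$

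In (17), take $b=(n\kappa_k)^{-1/2}\sigma^m\psi(\eta)\,\vartheta(\theta_k/\sigma)$. Here $\psi$ and $\vartheta$ are smooth and compactly supported in the open facet and in $(0,\infty)$. After the same rescaling, this null field converges to
$$\psi(\eta)\,\big((e_k^Te)\,\partial^*\vartheta\;U,\ \ \vartheta\;e\odot U\big)\quad\text{in degrees }m,\ m+1.\tag{18}$$
We may add any finite combination of such fields. The limiting contribution can thus be made arbitrarily close to the squared distance from $T^\infty$ to the span of (18).

This distance is the supremum of $F(T^\infty)$ over unit functionals $F$ that annihilate (18). Write $F(T)=c_k\mathbb E\int\sum_mF_m[T_m]\,x^{a-1}dx$. Annihilation means that, for almost every $\eta$,
$$F_{m+1}[e\odot U]=(e_k^Te)\,\partial_xF_m[U]$$
in distributions. Hence $F_m=\partial_x^mf\cdot(e_k^T)^{\otimes m}$ with $f=F_0$. Since $\sup_{e\perp\mathbf 1}(e_k^Te)^2/e^TQe=\Sigma_{kk}$, the norm of $F$ equals the norm of $f$ in $\mathcal W_k$. Moreover, $F(T^\infty)=\sum_lh_l^\circ\lambda_l(f)$. By (13), the squared distance is at most $h^{\circ T}\mathsf I_kh^\circ$, which is this block's part of $|u|^2$.

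**Step 4. Summation.** The final field of each sharp facet satisfies $\sqrt n\,|T|\le Cw_k/\sqrt{J_k}$. By (7), these fields are asymptotically orthogonal to each other. They are also asymptotically orthogonal to the normalized field of block $0$, which is uniformly square integrable.

Finally, $T_1$ is a sum of terms of size $O(r_k)$ supported on $\{\theta_k\le C\sigma\}$. Since $d\,\mu(\theta_k\le C\sigma)\le CJ_k$, the last term of (16) is at most $C\sum_k\mu(\theta_k\le C\sigma)\to0$. ∎

### C.2 Local asymptotic normality

Relabel the output of the algorithm so that $\hat B$ is closest to $B$. By the separation assumption, this labelling is correct under $\mathbb P_u$ with probability tending to one. Apply the pseudoinverse of $\mathcal D\mathcal I_n^{-1/2}$ to $(\hat B/\rho-\bar B,\ \hat\alpha-\alpha)$. The norm of this pseudoinverse is at most $C\|\mathcal I_n\|^{1/2}=o(1/\tau)$.

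By Theorem 2, under $\mathbb P_u$ the result is $u$ plus the projection on $E_n$ of an asymptotically $N(0,\Xi_M)$ vector. This holds along every bounded sequence $u$. Letting $M$ grow slowly with $n$, we obtain statistics $\Delta_n$ with $\Delta_n-u\Rightarrow N(0,I)$ under $\mathbb P_u$, uniformly over bounded $u$. We count the random seed of the algorithm as part of the data.

Fix a unit vector $e$ and $s_0>0$. Let $p_s$ be the density of $\mathbb P_{se}$, and put $\dot\ell_s=\partial_s\log p_s$ and $\Delta=e^T\Delta_n$. At the point $s$, the direction $h$ of the path changes by $O(1/n)$, which is negligible after multiplication by $\mathcal I_n^{1/2}$. So Lemma 3 gives $\mathbb E_s\dot\ell_s^2\le1+o(1)$, uniformly on $[0,s_0]$.

Let $\psi$ be smooth and bounded, with bounded derivative. Then
$$\partial_s\mathbb E_s\psi(\Delta-s)=\mathbb E_s[\dot\ell_s\psi(\Delta-s)]-\mathbb E_s\psi'(\Delta-s),$$
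and the integral of the left side over $[0,s_0]$ tends to zero. Therefore, with $Z\sim N(0,1)$,
$$\limsup_n\int_0^{s_0}\mathbb E_s\{\dot\ell_s-\psi(\Delta-s)\}^2ds\le s_0\{1-2\mathbb E\psi'(Z)+\mathbb E\psi(Z)^2\}=s_0\,\mathbb E\{Z-\psi(Z)\}^2 .$$
Take $|\psi(z)|\le|z|$, with $\psi(z)=z$ on larger and larger intervals. It follows that for every $L$,
$$\int_0^{s_0}\mathbb E_s\,|\dot\ell_s-(\Delta-s)|\,1_{|\Delta|\le L}\,ds\to0 .$$
Now $\partial_s(p_se^{-s\Delta+s^2/2})=p_se^{-s\Delta+s^2/2}\{\dot\ell_s-(\Delta-s)\}$. Integrating in $s$ gives
$$\mathbb E_0\,\Big|\frac{p_{s_0}}{p_0}e^{-s_0\Delta+s_0^2/2}-1\Big|\,1_{|\Delta|\le L}\to0 .$$
Since $\Delta$ is tight, (a) follows.

### C.3 The minimax constant

By Theorem 2, the algorithm has limiting worst-case risk at most $\|\Xi_M\|$, which tends to $1$.

For the lower bound, use the centre $\bar B^\circ+n^{-1/3}\mathrm{diag}(1,\dots,K)$. It satisfies the assumption of (a), and its local alternatives lie in $\mathcal N_n$. Relabel any estimator to be closest to this centre. Since $\sqrt{\mathcal R_n}=o(\rho n^{-1/3})$, the truncated loss then needs no minimum over permutations.

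Along a subsequence, $(B_h-B)/\sqrt{\mathcal R_n}$ converges to a linear function $Nu$ of $u$, with $\|N\|_F=1$. Tool 2 bounds the limiting risk below by $\mathbb E\min(L,\|NZ\|^2)$. This tends to $1$ as $L\to\infty$, uniformly in $N$. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 3

### D.1 Upper bound

**Initialization.** The set of triples $(G,\alpha,v)$ with $\|G\|+\|G^{-1}\|\le C$ is compact. The moments of $G\theta$ determine its support, and hence the columns of $G$. So for each $\delta>0$, finitely many moments separate by a fixed margin all pairs whose matrices differ by at least $\delta$ up to relabelling. Fit these moments over a fixed finite net and normalize the columns. This makes the error smaller than any prescribed constant, with probability tending to one.

**Refinement.** Fix a small $\epsilon$ and then a large $t_0$. Let $t=t_0,2t_0,4t_0,\dots$ run up to $\sqrt d$, and suppose the current error satisfies $|h|\le\epsilon/t$. For each $k$, solve for $(\hat a,\hat h_k)$ the $K$ linear equations
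$$\hat\mu\big[\{\hat a-st(x_k-\hat h_k^Tx_{-k})\}\,q(x)\,e^{-stx_k}\big]=0,\qquad(s,q)\in\{(1,x_l):l\ne k\}\cup\{(2,1)\}.$$
Then update $\hat G$ as before.

Multiply the equations by $t^{\alpha_k}$ and regard $(\hat a,t\hat h_k)$ as the unknown. Let $Z_t$ be the largest change of a coefficient when $\hat\mu$ is replaced by $\mu$, over all $k$ and all $|h|\le\epsilon/t$. By (3) and Proposition 1(c),
$$\mathbb E\,Z_t1_{\mathcal E}\le Cn^{-1/2}t^{\alpha_*/2}.$$
The sum of these bounds over the dyadic scales tends to zero. Hence $\max_tZ_t=o_P(1)$.

Now consider the equations with $\mu$. We have $x_k=\theta_k+h_k^T\eta_{-k}+O(\theta_k/t)$ and $v(\theta)=v(\eta)+O(\theta_k)$. By (8), the residual at $(\hat a,\hat h_k)=(\alpha_k,h_k)$ is
$$c_k\,\mathbb E\big[v(\eta)q(\eta)e^{-sth_k^T\eta_{-k}}\big]\int_0^\infty(\alpha_k-sy)e^{-sy}y^{\alpha_k-1}dy+O(1/t).$$
The integral vanishes, so the residual is $O(1/t)$. The row $(s,q)$ of the coefficient matrix is
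$$c_k\Gamma(\alpha_k)s^{-\alpha_k}\,\mathbb E\big[v(\eta)q(\eta)\,(1,s\eta_{-k}^T)\big]+O(\epsilon+1/t).$$
The leading matrix is invertible. Indeed, for a null vector $(a,b)$ the rows with $s=1$ force $b=-a\mathbf 1$, and the last row then forces $a=0$. By compactness, the inverse is uniformly bounded.

The new error is therefore at most $C(t^{-2}+Z_t/t)\le\epsilon/(2t)$, and the induction continues. At the last scale, the error is $O_P(d^{-1}+n^{-1/2}d^{\alpha_*/4-1/2})$. Apply (4).

### D.2 Matching moments

Put $m_0=\lceil\log n\rceil$.

**Lemma 4.** *Suppose two membership laws differ by the image, under $(\eta,x)\mapsto\eta+x(e_k-\eta)$, of the product of a probability measure on the $k$-th facet and a signed measure on $[0,4\sigma]$. Suppose the signed measure annihilates polynomials of degree at most $m_0$. Then the two graph laws with the same $B$ are at total variation distance $o(1)$.*

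*Proof.* Change the law of one node at a time. Condition on $\eta$ and on the other nodes, and expand $L_i(\eta+x(e_k-\eta))$ in powers of $x$. The terms of degree at most $m_0$ cancel. By (15) and the Cauchy–Schwarz inequality, the absolute coefficient of $x^m$, summed over the edge configurations of node $i$, is at most $(Cd)^{m/2}/\sqrt{m!}$. The total distance is thus at most $Cn\sum_{m>m_0}C^m/\sqrt{m!}\to0$. ∎

### D.3 Constructing hypotheses

We use Le Cam's two-point argument. Fix an interior $\bar B$ with distinct diagonal entries, so that relabelling cannot shorten small perturbations.

**The first term in Theorem 4.** Take $v=1$ and all $\alpha_k=\alpha_*$, and move one coordinate $h_{kl}$ from $0$ to $cr_k$. By Lemma 3, the Hellinger distance is small for small $c$. The loss between the two matrices has order $\rho r_k$.

**The second term in Theorem 4.** Put $\delta=c\sigma^2/m_0^8$. The first model is $(B,\mathrm{Dir}(\alpha))$. The second is $(B_h,\,v(\theta_k)\mathrm{Dir}(\alpha))$ with $H(h)=\delta(e_k\mathbf 1^T-I)$. The entries $(k,l)$ and $(l,l)$ show that $\mathcal L(B_h,B)$ has order $\rho\delta$.

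The second model is equivalent to the matrix $B$ with memberships that have the same $\eta$ and have $k$-th coordinate $\delta+(1-\delta)\theta_k$. It remains to choose $v$ so that Lemma 4 applies.

Let $y$ have the Beta density $f$ of $\theta_k$ under $\mathrm{Dir}(\alpha)$, and put $y'=y+\delta(1-y)\chi(y/\sigma)$. By a change of variables, $(y'-\delta)/(1-\delta)$ has density $v_0f$, with $|v_0-1|\le C\delta/\sigma$ and $|v_0'|\le C\delta/\sigma^2$. For a polynomial $p$ of degree at most $m_0$, put $\tilde p(x)=p(\delta+(1-\delta)x)$. Markov's inequality (Tool 3) gives
$$|\mathbb E\{p(y)-p(y')\}|\le C\sigma^{\alpha_*}(\delta/\sigma)\,m_0^2\sup_{[0,3\sigma]}|\tilde p| .$$

Let $f_0(x)=f(x)(1-x/3\sigma)_+$. By the same inequality, $|\tilde p|$ exceeds half its supremum on an interval of length $c\sigma/m_0^2$. That interval has $f_0$-mass at least $c\sigma^{\alpha_*}/m_0^4$. So
$$\sup_{[0,3\sigma]}|\tilde p|\le Cm_0^2\,\sigma^{-\alpha_*/2}\|\tilde p\|_{L^2(f_0)} .$$
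By the Riesz theorem, there is a polynomial $q$ of degree at most $m_0$ with $\int\tilde p\,qf_0=\mathbb E\{p(y)-p(y')\}$ for all such $p$. The two displays give $|q|\le Cm_0^6\delta/\sigma$ and $|q'|\le Cm_0^8\delta/\sigma^2$ on $[0,3\sigma]$.

Put $v=v_0+q\cdot(1-x/3\sigma)_+$. Taking $p=1$ shows that $vf$ has mass one. For small $c$, the resulting law belongs to $\mathcal M$. The two laws of the $k$-th coordinate agree outside $[0,4\sigma]$ and share $m_0$ moments, so Lemma 4 applies. ∎

**Proof of Proposition 3.** Put $\delta=\sigma/(4m_0^2)$. By Markov's inequality, $|p(\delta)-p(0)|\le\sup_{[\delta,\sigma]}|p|$ whenever $\deg p\le m_0$. The Hahn–Banach theorem gives positive measures $\nu_\pm$ on $[\delta,\sigma]$, of equal mass at most $1/2$, with
$$p(0)+\nu_+(p)=p(\delta)+\nu_-(p).$$
On the edge $e_l+x(e_k-e_l)$, place either a unit atom at $x=0$ together with $\nu_+$, or a unit atom at $x=\delta$ together with $\nu_-$. Add unit atoms at the other vertices and normalize.

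By Lemma 4, the two graphs are asymptotically indistinguishable. The second is an MMSB with matrix $B_h$, where $h$ has the single nonzero entry $h_{kl}=\delta$. In that model the atom at $x=\delta$ consists of pure nodes. So both models satisfy the assumption, and $\mathcal L(B_h,B)\ge c\rho\delta$. ∎

## Appendix E. Tools

**Tool 1** ([21], Theorem 1.1). Consider a graph on $n$ nodes with independent edges, and let $d_0=n\max P_{ij}$. With probability at least $1-1/n$, the following holds. If the edges at any set of at most $10n/d_0$ nodes are removed, and the resulting matrix $A'$ has maximal degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d'})$.

**Tool 2** (Hájek–Le Cam; [22], Theorem 3.11.5). Suppose the expansion in Theorem 3(a) holds. Then for every linear map $N$, every $L>0$ and all estimators $T_n$,
$$\sup_{\mathcal U\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal U}\ \mathbb E_u\min(L,\|T_n-Nu\|^2)\ge\mathbb E\min(L,\|NZ\|^2),\qquad Z\sim N(0,I).$$

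**Tool 3** (A. Markov). A polynomial $p$ of degree $m$ on an interval of length $l$ satisfies $\sup|p'|\le2m^2l^{-1}\sup|p|$.
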